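# Differentially Private Sufficient Statistics via Local Kernel Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the statistical models for which a differentially private release can be asymptotically sufficient at a polynomial rate. The criterion applies to every dominated model and does not mention privacy. From $n$ observations, one must be able to learn a base distribution and a bounded kernel such that the true distribution is a small exponential tilt of the base, up to Hellinger error polynomially below $n^{-1/2}$. For necessity, we extract the kernel from the conditional law of the database given the output of an arbitrary private algorithm. For the converse, we resample the database from perturbed kernel mean embeddings, turning $n$ private rows into $n$ synthetic rows with asymptotically the same joint law. As an application, shallow energy-based models with tanh units admit such a release, while five ReLU units already rule it out.

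## 1 Introduction

A curator who publishes a privatised database cannot know which procedures will be run on it. Wasserman & Zhou (2010) ended their statistical study of differential privacy with open questions about this situation. When does the sanitised sample converge at the same rate as the original? Do adaptive estimators remain adaptive? What happens to cross-validation?

We study the strongest form of these questions: **for which models can a private release be a sufficient statistic?** From a sufficient release one can regenerate a sample with the law of the original, so every procedure keeps its sampling distribution. We ask for sufficiency up to an error that vanishes with the sample size.

Regular parametric models have private efficient estimators (Smith, 2011), from which synthetic samples can be generated (Awan & Cai, 2020). To our knowledge, no criterion was known for general models. Classically, the Pitman–Koopman–Darmois theorem says that, under regularity conditions, sufficient statistics of fixed dimension exist only in exponential families (Koopman, 1936). We prove a counterpart in which privacy replaces fixed dimension. It needs no smoothness, compactness or parametrisation.

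Our contributions are:

1. A proof that every private, approximately sufficient release forces the model to be locally a kernel exponential family with a bounded kernel (Section 4).
2. An algorithm that turns this structure, even if it is learned without privacy, into a private and approximately sufficient synthetic database of the original size (Section 5).
3. Two tests for the criterion, applied to neural energy-based models (Section 6).

The two directions give an equivalence for polynomial rates. For arbitrarily slow rates a logarithmic gap remains (Remark 5).

## 2 Background

All spaces are standard Borel. We write $\mathrm{TV}$ for total variation distance, also between the laws of random variables, and $H(P,Q)=\|\sqrt p-\sqrt q\|_2$ for Hellinger distance. Recall that $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$.

### 2.1 Differential Privacy

**Definition 1** (see Dwork & Roth, 2014). An algorithm $\mathcal A$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal A(x)\in B)\le e^\varepsilon\,\mathbb P(\mathcal A(x')\in B)+\delta$ for all events $B$ and all $x,x'$ differing in one row.

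We use post-processing, composition and the Gaussian mechanism. In particular, let $\varepsilon,\delta\in(0,1)$ and
$$\sigma=6\sqrt{\ln(2.5/\delta)}/\varepsilon. \tag{1}$$
Adding $\mathcal N(0,\sigma^2I)$ noise to a vector of Euclidean sensitivity $2$ is then $(\varepsilon/2,\delta/2)$-private.

We also use the following **private sampling theorem** (Afzali et al., 2026, Theorem 1.5). Suppose that a class can be learned to any total variation error $\alpha$, with failure probability $\beta$, from $m(\alpha,\beta)$ samples. Then for all $\ell\in\mathbb N$ and $\gamma,\varepsilon,\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-private algorithm that takes
$$O\big(m(\gamma/(64\ell),1/16)\,\log(1/(\gamma\delta))/\varepsilon\big)$$
samples from any $P$ in the class and outputs $\ell$ rows whose joint law is within $\gamma$ of $P^\ell$.

### 2.2 Kernels, Mean Embeddings, and Exponential Families

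A *feature map* is a measurable map $\phi$ from $\mathcal X$ into the unit ball of a separable Hilbert space. It defines the kernel $k(x,y)=\langle\phi(x),\phi(y)\rangle$, with $k(x,x)\le1$. The empirical kernel mean embedding of $x\in\mathcal X^m$ (Smola et al., 2007) is $S(x)/m$, where $S(x)=\sum_i\phi(x_i)$. It is sufficient for the *kernel exponential family* (Canu & Smola, 2006)
$$Q_\theta(dx)\propto e^{\langle\theta,\phi(x)\rangle}\,Q(dx).$$

## 3 Framework

### 3.1 Problem Formulation

Let $\mathcal P$ be any family of distributions on $\mathcal X$ dominated by a $\sigma$-finite measure. The database is $X\sim P^n$ for an unknown $P\in\mathcal P$, and the release is $Z=\mathcal A(X)$. Privacy must hold for all databases.

**Definition 2** (after Le Cam, 1974). The *insufficiency* of $\mathcal A$ is
$$\inf_R\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big((X,Z),\,(R(Z),Z)\big),$$
where $R$ ranges over randomised maps into $\mathcal X^n$. We write $I_n(\varepsilon,\delta)$ for the infimum of the insufficiency over all $(\varepsilon,\delta)$-private algorithms, with any output space.

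Insufficiency below $\alpha$ means that the conditional law of $X$ given $Z$ is, on average, within $\alpha$ of a law that does not depend on $P$. Any procedure applied to $R(Z)$ then has the distribution that it would have on $X$, up to $\alpha$.

### 3.2 Charts

**Definition 3.** A *chart* $\Gamma=(Q,\phi)$ consists of a distribution and a feature map of any finite dimension. Put
$$D_n(P;\Gamma)=\inf_\theta\big\{\|\theta\|+\sqrt n\,H(P,Q_\theta)\big\}.$$
A *chart learner* is a randomised map $L$ from $\mathcal X^n$ to a countable set of charts. The *chart risk* of $\mathcal P$ is
$$a_n=\inf_L\ \sup_{P\in\mathcal P}\ \mathbb E_{X\sim P^n}\min\{1,D_n(P;L(X))\}.$$

The learner need not be private. It also need not estimate $P$ to accuracy $n^{-1/2}$. Its remaining uncertainty only has to lie, up to that accuracy, in a small ball of a reproducing kernel Hilbert space.

### 3.3 Characterisation

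**Theorem 4.** *For every dominated model $\mathcal P$, the following are equivalent.*

1. *$I_n(\varepsilon,n^{-1-c})=O(n^{-c})$ for some $\varepsilon,c>0$.*
2. *$a_n=O(n^{-c})$ for some $c>0$.*
3. *For some $c>0$ there are $(n^{-c},e^{-n^c})$-private algorithms $\mathcal X^n\to\mathcal X^n$ with insufficiency $O(n^{-c})$, whose output law is within $O(n^{-c})$ of $P^n$ uniformly over $P\in\mathcal P$.*

So if polynomial sufficiency is attainable at one privacy level, however large $\varepsilon$ is, it is attainable with both privacy parameters vanishing. Theorem 4 follows from the finite-sample bounds of the next two sections. All proofs are in Appendix A.

**Remark 5.** For fixed $\varepsilon\in(0,1)$, the same bounds show that $a_n\to0$ is necessary for $I_n(\varepsilon,n^{-2})\to0$, and that $a_n=o(\log^{-3/2}n)$ is enough.

## 4 From Private Releases to Charts

**Theorem 6.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all dominated models, all $n\ge2$ and all $\delta\ge0$,*
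$$a_n\le C_\varepsilon\big(I_n(\varepsilon,\delta)+n\delta\big)^{1/3}.$$

The proof conditions on the release. Privacy then makes the conditional law of the database close to one in which each row, given the others, has density bounded above and below relative to $P$. Sufficiency makes the log-likelihood ratio $\sum_i\log(dP'/dP)(X_i)$ almost constant, for every $P'$ that remains plausible.

The main step, Lemma 14, describes all additive statistics that are almost constant under such a law. Up to a constant and a small residual, their summands lie in a small ball of a single reproducing kernel Hilbert space. Its kernel is built from the covariance of the conditional density of one row.

## 5 From Charts to Private Releases

Our basic step uses the scheme of Balog et al. (2018): perturb a finite-dimensional mean embedding, then represent it by synthetic points. We draw those points from a Gibbs distribution whose temperature matches the noise.

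> **Algorithm 1** $\mathrm{Resample}(x,\Gamma)$
>
> **Input:** rows $x\in\mathcal X^m$, chart $\Gamma=(Q,\phi)$, noise level $\sigma$ from (1)
>
> 1. $T\gets S(x)+\mathcal N(0,\sigma^2I)$
> 2. **return** $y\in\mathcal X^m$ drawn with $Q^m$-density proportional to $\exp(-\|T-S(y)\|^2/2\sigma^2)$

**Proposition 7.** *If $X\sim P^m$ and $Y=\mathrm{Resample}(X,\Gamma)$, then $\mathrm{TV}((X,Y),(Y,X))\le2\sigma D_m(P;\Gamma)$.*

A chart learned from private rows could itself leak them. Algorithm 2 therefore runs the learners only on synthetic rows. Here $L(y)$ denotes the output of the learner for the sample size of $y$.

> **Algorithm 2** Private release of a sufficient synthetic database
>
> **Input:** database in $\mathcal X^n$, chart learners $L$, parameters $\varepsilon,\delta$
>
> 1. $U\gets$ the first $\lfloor n/2\rfloor$ rows; $W\gets$ the remaining rows
> 2. $\ell\gets\lceil n^{1/20}\rceil$; $J\gets$ the largest integer with $2^J\ell\le n/16$
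> 3. take disjoint blocks of $U$: $B_0$ with $\lfloor n/4\rfloor$ rows, and $B_j$ with $2^j\ell$ rows for $1\le j\le J$
> 4. $Y_0\gets\ell$ rows from the $(\varepsilon/2,\delta/2)$-private sampler of Section 2.1, run on $B_0$
> 5. **for** $j=1,\dots,J$: $\ Y_j\gets\mathrm{Resample}(B_j,L(Y_{j-1}))$
> 6. $W'\gets\mathrm{Resample}(W,L(Y_J))$
> 7. $U'\gets\mathrm{Resample}(U,L(W'))$
> 8. **return** $(U',W')$

Line 4 produces a small synthetic seed. Line 5 repeatedly doubles it, using the fact that $D_{2m}\le\sqrt2D_m$. Lines 6–7 replace each half of the database using a chart obtained from the other half, so no rows are lost.

**Theorem 8.** *Let $n\ge2$ and $\varepsilon,\delta\in(0,1)$ satisfy $\sigma\le n^{1/5}$. There is an $(\varepsilon,\delta)$-private algorithm $\mathcal X^n\to\mathcal X^n$ whose insufficiency, and whose worst-case total variation distance from $P^n$, are at most*
$$C\Big(n^{-1/20}+\sigma\log n\sup_{m\ge n^{1/20}}a_m\Big),$$
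*where $C$ is an absolute constant.*

## 6 Applying the Criterion

Small chart risk follows from linear approximability together with a crude estimator.

**Proposition 9.** *Let $\mathcal P=\{e^f\mu:f\in\mathcal F\}$ for a set $\mathcal F$ of bounded measurable functions, and let $\gamma>0$. Suppose that, uniformly over $\mathcal F$:*

*(a) for each $k$, some space $V_k$ of bounded measurable functions, of dimension at most $k$, approximates every $f$ within $O(k^{-1/2-\gamma})$ in supremum norm;*

*(b) some estimator $\hat f$ with values in a countable subset of $\mathcal F$ has $\|\hat f-f\|_\infty=O(n^{-\gamma})$ with probability $1-O(n^{-\gamma})$.*

*Then $a_n=O(n^{-c})$ for some $c>0$.*

In the other direction, $n$ nearly orthogonal alternatives at the limit of detection cannot fit in one chart.

**Proposition 10.** *Let $P_0,\dots,P_n\in\mathcal P$ satisfy $P_j\ll P_0$ and $H(P_j,P_0)\le1/(4\sqrt n)$. Let $e_1,\dots,e_n\in L^2(P_0)$ have a Gram matrix of operator norm at most $2$. If $b>0$ and*
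$$\big\langle\sqrt{dP_j/dP_0}-1,\ e_j\big\rangle_{L^2(P_0)}\ge b/\sqrt n\qquad(1\le j\le n),$$
*then $a_n\ge cb$ for an absolute constant $c>0$.*

For an activation $\chi$, let $\mathcal P_\chi$ consist of the densities on the unit ball of $\mathbb R^d$ proportional to
$$\exp\Big(\sum_jc_j\,\chi(\langle v_j,x\rangle+t_j)\Big),\qquad\sum_j|c_j|\le16,\quad\|v_j\|\le1,\quad|t_j|\le1,$$
with any number of units.

**Corollary 11.** *For every $d$, the model $\mathcal P_{\tanh}$ satisfies the conditions of Theorem 4. For $d\ge9$, the submodel of $\mathcal P_{\mathrm{ReLU}}$ with five units has $\liminf_nI_n(\varepsilon,\delta_n)>0$ for every fixed $\varepsilon$ and every $\delta_n=o(1/n)$.*

The first model has infinitely many parameters. The second has finitely many and is Lipschitz in them. Counting parameters therefore does not decide the question.

## 7 Related Work

The closest work is that of Awan & Cai (2020). They build synthetic data for regular parametric models from efficient estimators, which can be made private following Smith (2011). Resampling given an approximately sufficient statistic is also used by Barber & Janson (2022). Theorem 4 covers all dominated models and includes a converse.

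Private sampling in total variation was introduced by Raskhodnikova et al. (2021) and extended to several samples by Cheu & Nayak (2025). Zare Moayedi et al. (2026) treat general Gaussians. Afzali et al. (2026) treat every learnable class, but produce $\ell$ rows by learning the distribution to accuracy below $1/\ell$. We use their sampler for the seed and then reach $\ell=n$. A separate line of work measures synthetic data by a fixed class of smooth queries (e.g., Ding et al., 2026).

For a prescribed set of linear queries, correlated Gaussian noise is known to be near-optimal in several senses (Edmonds et al., 2020; Nikolov & Tang, 2024). In Theorem 6 the relevant queries are likelihood ratios that depend on the output, so the kernel must be constructed conditionally on it.

Several proof devices have precedents. Rogers et al. (2016) studied the joint law of input and output of approximately private algorithms on product distributions. The coordinatewise repair in Lemma 12 is in the spirit of Lipschitz testing (Jha & Raskhodnikova, 2013), and uses the contraction argument of Crandall & Tartar (1980). Algorithm 1 has the form of one step of a proximal sampler (Lee et al., 2021). Localising each half of a sample with the other half follows Nussbaum (1996).

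## 8 Discussion

A dominated model has a private release that is sufficient at a polynomial rate exactly when it is locally a kernel exponential family at such a rate. Whenever any private algorithm achieves this, Algorithm 2 does too. In these models the questions of Wasserman and Zhou have a common answer: the sampling distribution of every procedure is asymptotically unchanged.

Three issues remain open. We have not closed the logarithmic gap in Remark 5 or optimised the exponents. Theorem 6 assumes approximate sufficiency, and we do not prove it under the weaker assumption that the output merely has law close to $P^n$. Finally, our results are statistical, and we make no claim about running time.

## Appendix A: Proofs

We repeatedly use that, in any normed space, a unit vector $u$ and a vector $v\ne0$ satisfy
$$\big\|u-v/\|v\|\big\|\le2\|u-v\|. \tag{2}$$
In Sections A.1–A.3 we put $K=e^{2\varepsilon}$, and constants depend only on $\varepsilon$.

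### A.1 Necessity: Conditional Laws of Private Releases

Let $E_i$ integrate out row $i$ under $P$. Call a nonnegative $q\in L^1(P^n)$ *regular for $P$* if
$$K^{-1}E_iq\le q\le KE_iq\quad\text{a.e., for every }i.$$
A law $\nu=qP^n$ is regular if $q$ is. Each row then has conditional $P$-density in $[1/K,K]$ given the other rows. Hence, for measurable $A\subseteq\mathcal X$,
$$1-e^{-nP(A)/K}\le\nu(\text{some row lies in }A)\le KnP(A). \tag{3}$$

For $X\sim P^n$, let $X^{(i)}$ be $X$ with row $i$ redrawn from $P$. Define
$$V_i^\kappa(q)=\mathbb E\big(q(X)-\kappa q(X^{(i)})\big)_+,\qquad V(q)=\sum_iV_i^{e^\varepsilon}(q).$$

**Lemma 12.** *For every nonnegative $q\in L^1(P^n)$ there is a regular $\tilde q$ with the same integral and $\|q-\tilde q\|_1\le4V(q)$.*

*Proof.* For nonnegative $u\in L^1(P)$, consider
$$\lambda\mapsto\mathbb E(\lambda-u)_+-\mathbb E(u-K\lambda)_+ .$$
This function is continuous, nondecreasing, nonpositive at $0$ and unbounded above. Let $\lambda(u)\ge0$ be its smallest zero, and let $Tu$ be $u$ clipped to $[\lambda(u),K\lambda(u)]$. Then $T$ preserves integrals and is positively homogeneous. It also preserves order, since $u\le v$ implies $\lambda(u)\le\lambda(v)$. Therefore
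$$\mathbb E(Tu-Tv)_+\le\mathbb E\big(T(\max\{u,v\})-Tv\big)=\mathbb E(u-v)_+. \tag{4}$$

Write $\lambda=\lambda(u)$ and $s=\mathbb E(\lambda-u)_+=\mathbb E(u-K\lambda)_+$, so that $\|Tu-u\|_1=2s$. For independent $Y,Y'\sim P$ we have
$$\mathbb E\big(u(Y)-e^\varepsilon u(Y')\big)_+\ge s/2. \tag{5}$$
Indeed, if $P(u\le e^\varepsilon\lambda)\ge1/2$, restrict the expectation to $u(Y')\le e^\varepsilon\lambda$. Otherwise restrict it to $u(Y)>e^\varepsilon\lambda$.

Let $T_i$ apply $T$ in row $i$ with the other rows fixed. By (4) and homogeneity, $T_i$ does not increase $V_j^\kappa$ for any $j\ne i$ and $\kappa>0$. It makes $V_i^K$ zero. By (5), it moves its argument by at most $4V_i^{e^\varepsilon}$ in $L^1$.

So $\tilde q=T_n\cdots T_1q$ satisfies the distance bound and has $V_i^K(\tilde q)=0$ for all $i$. Integrating the inequality $\tilde q(X)\le K\tilde q(X^{(i)})$ over either copy of row $i$ gives regularity. ∎

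**Lemma 13.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private, $X\sim P^n$ and $Z=\mathcal A(X)$. Let $\nu_z$ be a version of the conditional law of $X$ given $Z=z$. There is a measurable $v$ with $\mathbb Ev(Z)\le8n\delta$ such that each $\nu_z$ is within total variation $v(z)$ of a law that is regular for $P$.*

*Proof.* Let $\Pi$ be the law of $(X,Z)$ and $\Lambda$ the law of $Z$. We first bound the part of $\Pi$ that is singular to $P^n\otimes\Lambda$.

For a finite partition $(B_l)$ of the output space, put $q_l(x)=\mathbb P(\mathcal A(x)\in B_l)$. Privacy gives $\sum_lV(q_l)\le n\delta$. The regular functions from Lemma 12 satisfy $\tilde q_l\le K^n\Lambda(B_l)$ a.e. Thus
$$\Pi(E)\le K^n(P^n\otimes\Lambda)(E)+4n\delta$$
for every finite union $E$ of rectangles. By the monotone class theorem this holds for all measurable $E$. The singular part therefore has mass at most $4n\delta$.

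Let $q(x,z)$ be the density of the absolutely continuous part. For almost every neighbouring pair $(x,x')=(X,X^{(i)})$, apply privacy to the set $\{q(x,\cdot)>e^\varepsilon q(x',\cdot)\}$, after removing a $\Lambda$-null set that carries the singular part of the law of $\mathcal A(x')$. This gives $\int V(q(\cdot,z))\,\Lambda(dz)\le n\delta$.

For almost every $z$, the measure $q(\cdot,z)P^n$ is the absolutely continuous part of $\nu_z$. Let $s(z)$ be its missing mass and put $v(z)=s(z)+4V(q(\cdot,z))$. Then $\mathbb Ev(Z)\le8n\delta$.

If $s(z)<1$, repair $q(\cdot,z)$ by Lemma 12 and normalise. The result is within $v(z)$ of $\nu_z$. If $s(z)=1$, use the law $P^n$. On the exceptional null set, use $P^n$ and set $v=1$. ∎

### A.2 Necessity: Construction of the Kernel

**Lemma 14.** *There are $b_0,C>0$ with the following property. For every law $\nu$ that is regular for $P$, there is a feature map $\phi$, depending only on $(P,\nu)$, such that the following holds. If $f:\mathcal X\to\mathbb R$ is measurable, $c\in\mathbb R$, $b\le b_0$ and*
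$$\mathbb E_\nu\min\Big\{1,\Big(\sum_if(X_i)-c\Big)^2\Big\}\le b^2,$$
*then there are $\theta$ and $c'\in\mathbb R$ with*
$$\|\theta\|\le Cb,\qquad\mathbb E_P\min\big\{1,(f-c'-\langle\theta,\phi\rangle)^2\big\}\le Cb^2/n.$$

*Proof.* Averaging $\nu$ over permutations of the rows preserves regularity and the law of $\sum_if(X_i)$. We may therefore assume that $\nu$ is exchangeable. Expectations are under $\nu$ unless indicated.

Let $\rho(y)=\rho(y;X_2,\dots,X_n)\in[1/K,K]$ be the conditional $P$-density of $X_1$ at $y$. Define
$$\bar\rho(y)=\mathbb E\rho(y),\qquad\psi(y)=\rho(y)-\bar\rho(y)\in L^2(\nu),$$
$$\phi_0=\frac{\psi}{K^2\bar\rho},\qquad\phi=\bigoplus_{r\ge1}2^{-r/2}\phi_0^{\otimes r}.$$
Both $\phi_0$ and $\phi$ have norm at most $1$.

*Step 1: variance of additive statistics.* For real $u\in L^2(P)$, put
$$U=\sum_iu(X_i),\qquad M=\mathbb E[u(X_1)\mid X_2,\dots,X_n]=\int u\rho\,dP.$$
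By exchangeability,
$$\operatorname{Var}U=n\operatorname{Cov}(U,u(X_1)-M)+n\operatorname{Cov}(U,M).$$
The first covariance is the expected conditional variance of $u(X_1)$, which is at most $K\|u\|_2^2$. Also $\operatorname{sd}(M)=\|\int u\psi\,dP\|$. Cauchy–Schwarz gives a quadratic inequality for $\operatorname{sd}(U)$, whose solution is
$$\operatorname{sd}(U)\le\sqrt{Kn}\,\|u\|_2+n\Big\|\int u\psi\,dP\Big\|. \tag{6}$$

*Step 2: duality.* Fix $t\in[0,1]$ and write
$$F=e^{\mathrm it(\sum_if(X_i)-c)}=w(X_1)\,G,$$
where $w=e^{\mathrm itf}$ and $G$ depends only on $X_2,\dots,X_n$. The hypothesis gives $\mathbb E|F-1|^2\le4b^2$. Since $\rho\ge1/K$ and $|w|=1$,
$$4b^2\ge K^{-1}\int\mathbb E\,|G-1/w(y)|^2\,P(dy)\ge K^{-1}\,\mathbb E|G-\mathbb EG|^2.$$
As $|F|=|G|=1$, both $|\mathbb EF|$ and $|\mathbb EG|$ lie in $[1/2,1]$ for small $b_0$.

Define $m(y)=w(y)\,\mathbb E[\rho(y)G]-\bar\rho(y)\,\mathbb EF$. Because $F$ is symmetric in the rows,
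$$\int um\,dP=\mathbb E\big[u(X_1)(F-\mathbb EF)\big]=\frac1n\,\mathbb E\big[(U-\mathbb EU)(F-\mathbb EF)\big].$$
By (6), this has modulus at most
$$2b\Big(\sqrt{K/n}\,\|u\|_2+\Big\|\int u\psi\,dP\Big\|\Big).$$
Apply the Hahn–Banach and Riesz theorems to its real and imaginary parts, viewed as functionals of the pair $(u,\int u\psi\,dP)\in L^2(P)\oplus L^2(\nu)$. We obtain complex $g$ and $v$ with
$$m=g+\langle v,\psi\rangle\quad P\text{-a.e.},\qquad\|g\|_2\le Cb/\sqrt n,\qquad\|v\|\le Cb. \tag{7}$$
Here the inner product is extended bilinearly.

*Step 3: solving for $w$.* We have $\mathbb E[\rho(y)G]=\bar\rho(y)\,\mathbb EG+\langle G-\mathbb EG,\psi(y)\rangle$. Substitute this into (7) and divide by $\bar\rho\,\mathbb EG$. This gives
$$w\,(1+\langle v_1,\phi_0\rangle)=\lambda\,(1+\langle v_2,\phi_0\rangle)+g_1,$$
where $\lambda=\mathbb EF/\mathbb EG$, $\|v_1\|,\|v_2\|\le Cb$ and $\|g_1\|_2\le Cb/\sqrt n$.

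For $\|v\|\le1/2$, the function
$$\log(1+\langle v,\phi_0\rangle)=\sum_{r\ge1}\frac{(-1)^{r+1}}r\langle v^{\otimes r},\phi_0^{\otimes r}\rangle$$
is a linear functional of $\phi$, with squared norm at most $\sum_{r\ge1}2^r\|v\|^{2r}\le4\|v\|^2$. For small $b_0$ it follows that $\|w-\lambda e^{\langle\zeta,\phi\rangle}\|_2\le Cb/\sqrt n$ for a complex $\zeta$ with $\|\zeta\|\le Cb$.

Now apply (2) pointwise in $\mathbb C$. With $\theta_t=\operatorname{Im}\zeta$ and $c_t=\arg\lambda$,
$$\big\|e^{\mathrm itf}-e^{\mathrm i(c_t+\langle\theta_t,\phi\rangle)}\big\|_{L^2(P)}\le Cb/\sqrt n,\qquad\|\theta_t\|\le Cb. \tag{8}$$

*Step 4: removing the periodicity.* Let $\Delta=f(Y)-f(Y')$ for independent $Y,Y'\sim P$. Since $|\langle\theta_t,\phi\rangle|\le Cb$, (8) gives
$$\mathbb E\big(|e^{\mathrm it\Delta}-1|-Cb\big)_+^2\le Cb^2/n\qquad\text{for every }t\in[0,1].$$
If $|\Delta|\ge1$, then $\int_0^1|e^{\mathrm it\Delta}-1|^2dt=2(1-\sin\Delta/\Delta)\ge0.3$. Integrate over $t$ and use $(x-y)_+^2\ge x^2/2-y^2$. For small $b_0$ this yields $\mathbb P(|\Delta|\ge1)\le Cb^2/n$. So some $c_*\in\mathbb R$ satisfies $P(|f-c_*|\ge1)\le Cb^2/n$.

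Take $\theta=\theta_1$, and choose $c'\equiv c_1\pmod{2\pi}$ within $\pi$ of $c_*$. On $\{|f-c_*|<1\}$, the function $s=f-c'-\langle\theta,\phi\rangle$ satisfies $|s|\le5<2\pi$, so $|s|\le C|e^{\mathrm is}-1|$. The claim follows from (8) at $t=1$. ∎

### A.3 Necessity: Learning a Chart

**Lemma 15.** *Let $P,P'$ have densities $p,p'$. For a measure $\pi$ on $\mathcal X^n$, consider the probability laws*
$$\nu(dx)\propto\prod_lp(x_l)\,\pi(dx),\qquad\nu'(dx)\propto\prod_lp'(x_l)\,\pi(dx).$$
*Suppose that $\mathrm{TV}(\nu,\nu')\le2\beta$, and that $\nu,\nu'$ are within $\beta$ of laws $\tilde\nu,\tilde\nu'$ that are regular for $P,P'$ respectively. Let $P_\theta$ be the exponential family with base $P$ and the feature map that Lemma 14 assigns to $(P,\tilde\nu)$. If $\beta$ is below a constant $\beta_0$, then some $\theta$ satisfies*
$$\|\theta\|+\sqrt n\,H(P',P_\theta)\le C\sqrt\beta.$$

*Proof.* Let $N=\{pp'=0\}$. Put $f=\log(p'/p)$ off $N$, and $f=0$ on $N$. No row lies in $\{p=0\}$ under $\nu$, and none lies in $\{p'=0\}$ under $\nu'$. So some row lies in $N$ with probability at most $2\beta$ under $\nu$, and at most $3\beta$ under $\tilde\nu$. By (3), $P(N)\le C\beta/n$.

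When no row lies in $N$, we have $d\nu'/d\nu=e^s$, where $s=\sum_lf(x_l)-c$ for a constant $c$. Since $\min\{1,s^2\}\le2|e^s-1|$,
$$\mathbb E_\nu\min\{1,s^2\}\le10\beta,\qquad\mathbb E_{\tilde\nu}\min\{1,s^2\}\le11\beta.$$
Lemma 14 gives $c'$ and $h=\langle\theta,\phi\rangle$ with $\|\theta\|\le C\sqrt\beta\le1$ and $\mathbb E_P\min\{1,(f-c'-h)^2\}\le C\beta/n$.

Let $A=N\cup\{|f-c'-h|>1\}$, so that $P(A)\le C\beta/n$. By the upper bound in (3), some row lies in $A$ with probability at most $C\beta$ under $\tilde\nu$. The same holds under $\tilde\nu'$, because $\mathrm{TV}(\tilde\nu,\tilde\nu')\le4\beta$. The lower bound in (3) then gives $P'(A)\le C\beta/n$.

From $1\ge\int_{A^c}e^fdP\ge e^{c'-2}P(A^c)$ we get $e^{c'}\le C$. Consequently
$$\big\|\sqrt{p'}-e^{(c'+h)/2}\sqrt p\big\|_2^2\le C\int_{A^c}(f-c'-h)^2dP+2P'(A)+CP(A)\le C\beta/n.$$
Normalising and using (2) completes the proof. ∎

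**Proof of Theorem 6.** Take any $\alpha>I_n(\varepsilon,\delta)$, and a private $\mathcal A$ and a map $R$ that achieve error at most $\alpha$. Let $R_z$ be the law of $R(z)$ and put $\beta=(\alpha+n\delta)^{2/3}$. We may assume that $\beta\le\beta_0$, since $a_n\le1$.

A dominated model has a countable Hellinger-dense subset $\{P_i\}$. The risk of any chart learner is $2\sqrt n$-Lipschitz in $P$ for $H$, so it suffices to bound it on this subset.

Let $\mu$ be a mixture of the $P_i$ with positive weights, and let $p_i=dP_i/d\mu$. Let $\pi_z$ be the conditional law of $X$ given $Z=z$ when $X\sim\mu^n$. By Bayes' formula,
$$\nu_{i,z}(dx)\propto\prod_lp_i(x_l)\,\pi_z(dx)$$
is a version of the conditional law under $P_i$, and its normaliser is almost surely positive under $P_i$. Let $v_i$ be the function from Lemma 13 for this version.

Call $i$ *plausible at $z$* if the normaliser is positive, $\mathrm{TV}(\nu_{i,z},R_z)\le\beta$ and $v_i(z)\le\beta$. By Markov's inequality, the true index is plausible at $Z$ with probability at least $1-(\alpha+8n\delta)/\beta$.

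For each $i$, fix a countable set of finite-dimensional feature maps that is dense, in $L^2(P_i;\ell^2)$, among all feature maps into $\ell^2$. Pairing these maps with $P_i$, for all $i$, gives a countable list of charts.

Suppose that $i$ is plausible at $z$. Lemma 15 gives a single feature map $\phi$, depending only on $i$ and $z$, that works for every plausible $P_j$. Replace $\phi$ by a listed map within $n^{-1/2}$ in $L^2(P_i;\ell^2)$. For $\|\theta\|\le1$, this changes the tilted law by at most $C\|\theta\|/\sqrt n$ in Hellinger distance. So some listed chart $\Gamma$ has
$$D_n(P_j;\Gamma)\le C\sqrt\beta\qquad\text{for all }j\text{ plausible at }z.$$

The learner runs $\mathcal A$ and returns the first listed chart with this property. This choice is measurable, because it is determined by countably many plausibility events. Its risk is at most
$$C\sqrt\beta+(\alpha+8n\delta)/\beta\le C(\alpha+n\delta)^{1/3}.$$
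Let $\alpha$ decrease to $I_n(\varepsilon,\delta)$. ∎

### A.4 Algorithm 1: Approximate Reversibility

**Proof of Proposition 7.** Fix $\theta$. Draw $X^*\sim Q_\theta^m$ and $T^*\sim\mathcal N(S(X^*)+\sigma^2\theta,\sigma^2I)$. Their joint density, with respect to $Q^m$ and Lebesgue measure, is proportional to
$$\exp\Big(\langle\theta,S(x)\rangle-\frac{\|t-S(x)-\sigma^2\theta\|^2}{2\sigma^2}\Big)\ \propto\ \exp\Big(\langle\theta,t\rangle-\frac{\|t-S(x)\|^2}{2\sigma^2}\Big).$$
So line 2 of Algorithm 1, applied to $T^*$, samples from the conditional law of $X^*$ given $T^*$. If $Y^*$ is its output, then $(X^*,Y^*)$ is exchangeable.

By data processing, and since $\sigma\ge1$,
$$\mathrm{TV}\big((X,Y),(X^*,Y^*)\big)\le\sqrt m\,H(P,Q_\theta)+\sigma\|\theta\|\le\sigma\big(\|\theta\|+\sqrt m\,H(P,Q_\theta)\big).$$
Use the triangle inequality and take the infimum over $\theta$. ∎

### A.5 Algorithm 2: Sufficiency and Differential Privacy

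The seed in line 4 requires a learning rate, which chart learners provide.

**Lemma 16.** *Suppose that a chart learner on $m$ rows has risk at most $10^{-4}$. Then $2m$ samples suffice to estimate $P$ within total variation $5m^{-1/4}$, with probability at least $15/16$.*

*Proof.* Learn $(Q,\phi)$ from $m$ rows. With probability at least $0.995$, some $\theta$ has $\|\theta\|+\sqrt m\,H(P,Q_\theta)\le1/50$.

Let $\hat e$ be the mean of $\phi$ over the other $m$ rows, and write $e(\theta)=\mathbb E_{Q_\theta}\phi$. By Chebyshev's inequality, $\|\hat e-\mathbb E_P\phi\|\le10/\sqrt m$ with probability at least $0.99$. On both events, $\|\hat e-e(\theta)\|\le11/\sqrt m$.

Return $Q_{\hat\theta}$, where $\hat\theta$ is the first rational point of the unit ball with $\|\hat e-e(\hat\theta)\|\le12/\sqrt m$, or $0$ if there is none. On both events,
$$\mathrm{KL}(Q_\theta\|Q_{\hat\theta})+\mathrm{KL}(Q_{\hat\theta}\|Q_\theta)=\langle\theta-\hat\theta,\ e(\theta)-e(\hat\theta)\rangle\le46/\sqrt m.$$
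Pinsker's inequality and the triangle inequality give the claim. ∎

**Proof of Theorem 8.** Put $a=1/n+\sup_{m\ge n^{1/20}}a_m$, and fix learners with risk at most $a$ for every $m\ge\ell$. We may assume that $n$ exceeds an absolute constant and that $a\le10^{-4}$. Otherwise a constant algorithm satisfies the bound. We analyse Algorithm 2.

*Seed.* By Lemma 16 and the usual amplification of confidence by repetition, the model is learnable, with $m(\alpha,1/16)=O(\ell+\alpha^{-4})$. Take $\gamma=n^{-1/20}$ in the private sampling theorem. It needs
$$O(n^{2/5}\sigma^2\log n)=O(n^{4/5}\log n)$$
rows, so $B_0$ is large enough. The other blocks use at most $n/8$ rows, so all blocks fit in $U$.

*Privacy.* The statistic $S$ has sensitivity $2$, so for each fixed chart Algorithm 1 is $(\varepsilon/2,\delta/2)$-private. In lines 4–6, each row is read by at most one $(\varepsilon/2,\delta/2)$-private step, and later steps depend on that row only through the step's output. Line 7 reads each row at most once more. Composition gives $(\varepsilon,\delta)$-privacy.

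*Doubling.* Let $m_j=2^j\ell$, and let $d_j$ be the total variation distance from the law of $Y_j$ to $P^{m_j}$. Then $d_0\le n^{-1/20}$. The block $B_j$ is independent of $Y_{j-1}$, and replacing $Y_{j-1}$ by an exact sample costs $d_{j-1}$. Proposition 7 and $D_{2m}\le\sqrt2D_m$ therefore give
$$d_j\le d_{j-1}+3\sigma a,\qquad\text{so}\qquad d_J\le n^{-1/20}+3\sigma a\log_2n.$$

*Sufficiency.* Let $M_1$ be the Markov kernel $(U,W)\mapsto(U,W')$ given by lines 3–6. Let $M_2$ be the kernel $(U,W')\mapsto(U',W')$ given by line 7. Neither depends on $P$. If either kernel receives an input from $P^n$, its chart is independent of the half that it replaces.

Condition on the unchanged half and the chart, and apply Proposition 7. For $M_1$ we use $|W|\le32m_J$, and for $M_2$ we use $|U|\le|W|$. For $r=1,2$ this gives
$$\mathrm{TV}\big(P^n(dx)M_r(x,dy),\ P^n(dy)M_r(y,dx)\big)\le\eta:=d_J+12\sigma a.$$
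Applying this bound twice shows that the laws
$$P^n(dx)\,M_1(x,dy)\,M_2(y,dz)\qquad\text{and}\qquad P^n(dz)\,M_2(z,dy)\,M_1(y,dx)$$
are within $2\eta$. In particular, the output $Z$ has law within $2\eta$ of $P^n$.

Let $R$ apply $M_2$ and then $M_1$. Replacing $P^n(dz)$ by the law of $Z$ in the second expression gives $\mathrm{TV}((X,Z),(R(Z),Z))\le4\eta$. ∎

**Proof of Theorem 4.** Theorem 6 gives $1\Rightarrow2$, and $3\Rightarrow1$ is immediate.

For $2\Rightarrow3$, let $a_m=O(m^{-c})$. Take $\varepsilon=n^{-c'}$ and $\delta=e^{-n^{c'}}$, so that $\sigma=O(n^{3c'/2})$. Theorem 8 gives error $O(n^{-1/20}+n^{3c'/2-c/20}\log n)$. This is $O(n^{-c'})$ for sufficiently small $c'>0$. ∎

### A.6 Applications

**Proof of Proposition 9.** Put $Q=e^{\hat f}\mu$ and $u=f-\hat f$. Work on the event $\|u\|_\infty\le r:=Cn^{-\gamma}$. For $0\le j\le J:=\lceil\log_2n\rceil$, assumption (a) gives $u_j\in V_{2^j}$, possibly zero, with
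$$\|u-u_j\|_\infty\le\min\{r,\ C2^{-j(1/2+\gamma)}\}\le C2^{-j/2}r^{2\gamma/(1+2\gamma)}.$$
Set $u_{-1}=0$. Each increment $u_j-u_{j-1}$ lies in a fixed space $W_j$ of dimension at most $2^{j+1}$.

By John's theorem, $W_j$ has a Euclidean norm with $\|w\|_\infty\le|w|\le2^{(j+1)/2}\|w\|_\infty$. The evaluation functionals form a feature map $\phi_j$ for this norm. Let $\phi=(J+1)^{-1/2}\bigoplus_j\phi_j$. Then $u_J=\langle\theta,\phi\rangle$ with
$$\|\theta\|\le C(J+1)\,r^{2\gamma/(1+2\gamma)}.$$
Finally, $\sqrt n\,H(P,Q_\theta)\le C\sqrt n\,\|u-u_J\|_\infty\le Cn^{-\gamma}$. ∎

**Proof of Proposition 10.** Take $a>a_n$ and a learner with risk below $a$. The assumptions imply $b<1$, so we may assume that $a<1/16$.

Run the learner on $P_0^n$. By Markov's inequality and $\mathrm{TV}(P_j^n,P_0^n)\le1/4$, for each $j$ the chart has $D_n<16a$ for both $P_0$ and $P_j$ with probability at least $5/8$. So one chart $(Q,\phi)$ achieves this for at least $n/2$ indices $j$. Let $\theta_0$ and $\theta_j$ be the corresponding parameters, and put
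$$w_j=\sqrt{dQ_{\theta_j}/dQ_{\theta_0}}-1=\lambda_je^{\langle\theta_j-\theta_0,\phi\rangle/2}-1,\qquad|\log\lambda_j|\le16a.$$
Expanding the exponential shows that $w_j$ is a linear functional, of norm at most $Ca$, of the feature map $\Phi=\bigoplus_{r\ge0}2^{-(r+1)/2}\phi^{\otimes r}$. Moreover,
$$\big\|\sqrt{dP_j/dP_0}-1-w_j\big\|_{L^2(P_0)}\le H(P_j,Q_{\theta_j})+\|1+w_j\|_\infty H(P_0,Q_{\theta_0})\le Ca/\sqrt n.$$
For these indices it follows that
$$\frac{b-Ca}{\sqrt n}\le\langle w_j,e_j\rangle\le Ca\,\Big\|\int e_j\Phi\,dP_0\Big\|.$$
The Gram bound, applied to each coordinate of $\Phi$, gives $\sum_j\|\int e_j\Phi\,dP_0\|^2\le2$. Summing squares yields $(b-Ca)_+^2\le4C^2a^2$, so $a\ge cb$. ∎

**Proof of Corollary 11.** Constants in this proof may depend on $d$.

*Tanh.* The log-densities extend to $[-1,1]^d$ with uniformly bounded derivatives of each order. Polynomial approximation therefore gives assumption (a) of Proposition 9.

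The densities are also uniformly Lipschitz and bounded away from zero and infinity. Estimate them by local frequencies in balls of radius $n^{-1/(4d)}$, centred on a net of the same mesh. By Hoeffding's inequality, the supremum error is polynomially small with probability $1-O(1/n)$. Passing to a nearly closest element of a countable dense subset of the model gives assumption (b).

*ReLU.* Let $P_0$ be uniform, and let $w=\tau n^{-1/3}$ for a small constant $\tau$. Define
$$g(s)=\sum_{l=0}^4(-1)^l\binom4l\big(s+(2-l)w\big)_+ .$$
Then $g=B''$, where $B$ is a cubic B-spline supported on $[-2w,2w]$ with $\int|B|\le Cw^4$.

Choose unit vectors $v_1,\dots,v_n$ whose pairwise angles have sines at least $\kappa:=cn^{-1/8}$. A volume argument shows that this is possible for $d\ge9$. Put $f_j(x)=g(\langle v_j,x\rangle)$ and $P_j\propto e^{f_j}P_0$. Each $P_j$ uses five units, and under $P_0$,
$$\|f_j\|_\infty=O(w),\qquad\|f_j\|_1=O(w^2),\qquad\|f_j\|_2^2\asymp w^3.$$
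Hence $\sqrt{dP_j/dP_0}-1=f_j/2+o(\|f_j\|_2)$ in $L^2(P_0)$. Take $e_j=f_j/\|f_j\|_2$. For small $\tau$ and large $n$, the Hellinger and inner product conditions of Proposition 10 hold with $b\asymp\tau^{3/2}$.

It remains to bound the Gram matrix. The projection of $P_0$ onto a plane has density proportional to $(1-\|y\|^2)_+^{(d-2)/2}$. For $i\ne j$, the pair $(\langle v_i,x\rangle,\langle v_j,x\rangle)$ is the image of this projection under a linear map. That map has determinant at least $\kappa$ in absolute value, and its inverse has norm $O(1/\kappa)$. Since $w/\kappa\to0$, the density of the pair has fourth derivatives $O(\kappa^{-5})$ on $[-2w,2w]^2$.

Integrating by parts twice in each variable gives $|\langle f_i,f_j\rangle|\le C\kappa^{-5}w^8$. Therefore
$$|\langle e_i,e_j\rangle|\le C(w/\kappa)^5=O(n^{-25/24}),$$
and the Gram matrix has operator norm $1+o(1)$. Proposition 10 gives $\liminf_na_n>0$, and Theorem 6 completes the proof. ∎
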